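\documentclass[aps,pra,onecolumn,amssymb,amsmath]{revtex4-2}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\U}{\mathrm{U}}

\begin{document}

\title{Exact worst-case performance of optimal state estimation in quantum $d$-level system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax mean square error, in the Hilbert--Schmidt norm, for the estimation of a completely unknown $d$-level state from $n$ copies. All collective measurements and all estimators, biased or not, are allowed. For every $n\ge1$ and $d\ge2$ the value is $(d-1)(2n+d)/(n+d)^2$, the same as when the state is known to be pure. It is attained by Keyl's covariant measurement followed by Laplace's add-one rule. At every state, the error of this estimator is at most $(n+d/2)/(n+d)^2$ times the Holevo bound (extended by continuity to singular states), and no estimator has this property with a smaller factor. For the same error criterion, we also find the exact minimax error for the one-particle density matrix of an arbitrary state of a fixed number of fermions, and for the covariance matrix of an arbitrary state of $d\ge3$ fermionic modes with fixed parity.
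\end{abstract}
\maketitle

\section{Introduction}

How accurately can an unknown quantum state be determined from $n$ copies? The usual answer is asymptotic. The mean square error (MSE) of a good estimator behaves as $C/n$, and the best coefficient $C$ is the Holevo bound \cite{Holevo}. This answer does not say what can be guaranteed for a given $n$ when nothing is known about the state. In this paper we answer that question exactly, for the squared Hilbert--Schmidt distance.

For the two-level system, the asymptotic problem was solved by Hayashi and Matsumoto \cite{HM}. They measure the total spin $j$ of the $n$ qubits, perform the spin coherent measurement, and report the Bloch vector of length $2j/n$ in the observed direction. At a fixed state of Bloch radius $r$, they showed that the MSE of the Bloch vector is $(3+2r-r^2)/n+o(1/n)$, which meets the Holevo bound. They also studied the next term, and noticed that its order changes at $r=0$. Asymptotic attainability has since been extended to general finite-dimensional models \cite{KG,YFG,YCH}. For locally unbiased estimators, recent work treats the computation of the finite-copy bound \cite{ZH} and its rate of convergence \cite{size}.

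Keyl \cite{Keyl} defined the corresponding covariant measurement for $d$ levels, and its large deviation rate is now known to be the best among covariant protocols \cite{GMPW}. O'Donnell and Wright \cite{OW} proved that the Hilbert--Schmidt MSE of Keyl's estimator is at most $(4d-3)/n$. Pelecanos, Spilecki and Wright \cite{PSW} removed its bias. Their second moment formula gives an MSE of at most $2d/n+d^2\bar r/n^2$, where $\bar r$ is the expected number of rows of the observed Young diagram. A different route to sample-optimal tomography, through a purification in a larger space, is given in \cite{PSTW}.

Exact solutions at finite $n$ are known for pure states \cite{MP,H98,BM}, and for mixed qubits with a given isotropic prior \cite{VLPT,BBGMM}. To our knowledge, however, the minimax MSE of the full mixed-state model has not been found, even for $d=2$. We prove that
\begin{align}
\min_{M}\sup_{\rho}\E\|\hat\rho-\rho\|^2&=\frac{(d-1)(2n+d)}{(n+d)^2},\label{intro1}\\
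\min_{M}\sup_{\rho}\frac{\E\|\hat\rho-\rho\|^2}{C(\rho)}&=\frac{n+d/2}{(n+d)^2}\label{intro2}
\end{align}
for all $n\ge1$ and $d\ge 2$. Here $\|\cdot\|$ is the Hilbert--Schmidt norm, $M$ runs over all estimators on $n$ copies, and $C(\rho)$ is the Holevo bound, extended by continuity to singular states. The right hand side of (\ref{intro2}) is smaller than $1/n$. Thus a single non-adaptive estimator stays below $C(\rho)/n$ at every state and every sample size, and (\ref{intro2}) is the limit of such a uniform improvement. This is possible because the estimator is biased.

The optimal estimator is simple. Keyl's measurement returns a Young diagram $\lambda$ and a unitary matrix $U$, and we report
\begin{align}
\hat\rho=U\,\mathrm{diag}\Bigl(\frac{\lambda_1+1}{n+d},\ldots,\frac{\lambda_d+1}{n+d}\Bigr)U^*.\label{intro3}
\end{align}
For qubits, this replaces the length $2j/n$ of \cite{HM} by $2j/(n+2)$.

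The lower bound in (\ref{intro1}) is the classical pure-state bound. What is new is that it can be met on all mixed states at once. The difficulty is that $C(\rho)$ does not decrease to first order when a pure state is mixed with one orthogonal state. An estimate that loses a constant factor, or even a term of relative order $d/n$, is therefore not enough. We derive an identity for the MSE and bound its one difficult term by a sharp operator inequality. The same inequality also gives the lower bound.

The argument applies equally to the one-particle density matrix of identical particles, with no assumption on their correlations. For a fixed number of fermions, it gives the analogues of (\ref{intro1}) and (\ref{intro2}) for all $n$. For $\ell$ bosons in $d$ modes, it gives the analogue of (\ref{intro2}) for all $n$, and that of (\ref{intro1}) when $n\ell(\ell-1)\le d^2$. With a different proof of the operator inequality, we also obtain the minimax MSE of the fermionic covariance matrix at fixed parity.

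This paper is organized as follows. Section \ref{sec2} defines the model and evaluates its Holevo bound. Section \ref{sec3} studies the covariant measurement on one irreducible space. The main results are proved in Section \ref{sec4}, and the covariance matrix is treated in Section \ref{sec5}. The proofs of the preliminary statements are collected in the appendices.

\section{Estimation error and Holevo bound}\label{sec2}

\subsection{Model}

Let $d\ge2$. We identify a vector of $\mathbb R^d$ with a diagonal matrix. Let $e_{ij}$ be the matrix units and $P_m=e_{11}+\cdots+e_{mm}$, and put
\begin{align}
\Delta=(d-1,d-3,\ldots,1-d)=2\sum_{m=1}^{d-1}\Bigl(P_m-\frac mdI\Bigr).\label{Delta}
\end{align}
For integers $\lambda_1\ge\cdots\ge\lambda_d$, let $(\pi_\lambda,\cH_\lambda)$ be the irreducible representation of $\U(d)$ with highest weight $\lambda$. It has dimension $d_\lambda$ and a unit highest weight vector $v_\lambda$. In any representation, $J(X)$ denotes the action of a complex $d\times d$ matrix $X$ as an element of the complexified Lie algebra. We use two standard facts on $\cH_\lambda$:
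\begin{align}
\sum_{i,j}J(e_{ij})J(e_{ji})&=\bigl(\|\lambda\|^2+\Tr\Delta\lambda\bigr)I,\label{casimir}\\
J(V\Delta V^*)&\le(\Tr\Delta\lambda)\,I\qquad(V\in\U(d)).\label{top}
\end{align}
The \emph{one-particle density matrix} $\gamma(\rho)$ of a state $\rho$ is defined by
\begin{align*}
\Tr\gamma(\rho)X=\Tr\rho J(X)\quad\text{for all }X.
\end{align*}

Fix integers $1\le k\le d-1$ and $\ell\ge1$. Our system is $\cH=\cH_\omega$ with $\omega=\ell P_k$. The main examples are the following.
\begin{itemize}
\item For $k=\ell=1$, $\cH=\mathbb C^d$ is the $d$-level system, and $\gamma(\rho)=\rho$.
\item For $\ell=1$, $\cH$ describes $k$ fermions in $d$ modes.
\item For $k=1$, $\cH$ describes $\ell$ bosons in $d$ modes.
\end{itemize}
The weights of $\cH$ have entries in $[0,\ell]$ with sum $k\ell$. Hence $0\le\gamma(\rho)\le\ell I$ and $\Tr\gamma(\rho)=k\ell$. The \emph{coherent states}
\begin{align*}
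\rho_U=\pi_\omega(U)|v_\omega\rangle\langle v_\omega|\pi_\omega(U)^*
\end{align*}
satisfy $\gamma(\rho_U)=\ell UP_kU^*$. They are the pure states in the first example and the Slater determinants in the second.

The unknown state $\rho$ is an arbitrary state on $\cH$. An estimator is a positive operator-valued measure (POVM) $M$ on $\cH^{\otimes n}$, $n\ge1$, whose outcomes are Hermitian $d\times d$ matrices. Its MSE is
\begin{align*}
\cR(M,\rho)=\int\|A-\gamma(\rho)\|^2\,\Tr\rho^{\otimes n}M(dA).
\end{align*}
No unbiasedness condition is imposed.

\subsection{Holevo bound}

For a Hermitian matrix $\gamma$ with eigenvalues $x_1\ge\cdots\ge x_d$, define
\begin{align*}
S(\gamma)=\sum_{i<j}(x_i-x_j)=\sum_i\Delta_ix_i .
\end{align*}
For $\gamma=\gamma(\rho)$ we use the notation
\begin{align*}
b=\frac d\ell,\qquad S_*=S(\omega)=\ell k(d-k),\qquad
\gamma_0=\gamma-\frac{k\ell}{d}I,\qquad
\epsilon(\rho)=k\ell^2-\Tr\gamma^2 .
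\end{align*}
Note that $\epsilon(\rho)=\sum_ix_i(\ell-x_i)\ge0$. For the $d$-level system, $b=d$, $S_*=d-1$ and $\epsilon(\rho)=1-\Tr\rho^2$.

Let $\{T_a\}$ be an orthonormal basis of the traceless Hermitian matrices, and put $\theta^a=\Tr\gamma T_a$. At a strictly positive state, the Holevo bound for $\theta$ with the identity weight matrix is the minimum of
\begin{align*}
\tr\operatorname{Re}Z+\tr|\operatorname{Im}Z|,\qquad Z^{aa'}=\Tr\rho X^aX^{a'} .
\end{align*}
Here the Hermitian operators $X^a$ must satisfy $\Tr\rho X^a=0$ and $\Tr\dot\rho X^a=\dot\theta^a$ for every tangent vector $\dot\rho$ of the model. Since our model contains all states, the only choice is $X^a=J(T_a)-\theta^aI$.

By (\ref{casimir}), $\tr\operatorname{Re}Z=k\ell^2+S_*-\Tr\gamma^2$. Moreover, $\operatorname{Im}Z^{aa'}=\frac1{2i}\Tr\gamma[T_a,T_{a'}]$. In a basis adapted to the eigenvectors of $\gamma$, this matrix has one antisymmetric $2\times2$ block with entries $\pm(x_i-x_j)/2$ for each $i<j$, and vanishes elsewhere. The Holevo bound is therefore
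\begin{align}
C(\rho)=S_*+\epsilon(\rho)+S(\gamma).\label{holevo}
\end{align}
We take (\ref{holevo}) as the definition of $C(\rho)$ for singular states too. For the $d$-level system it reads $C(\rho)=d-\Tr\rho^2+\sum_{i<j}(x_i-x_j)$. At a coherent state, $C(\rho_U)=2S_*$.

\begin{lem}\label{lem1}
Every state on $\cH$ satisfies
\begin{align}
b\|\gamma_0\|^2=S_*-b\,\epsilon(\rho)\le S(\gamma)\le S_*-\frac{\epsilon(\rho)}{\ell}.\label{Sbounds}
\end{align}
In particular, $C(\rho)\ge2b\|\gamma_0\|^2$.
\end{lem}
For a proof, see Appendix \ref{appA}.

\section{Covariant measurement on an irreducible space}\label{sec3}

Let $dU$ be the Haar probability measure. By Schur's lemma,
\begin{align*}
M_\lambda(dU)=d_\lambda\,\pi_\lambda(U)|v_\lambda\rangle\langle v_\lambda|\pi_\lambda(U)^*\,dU
\end{align*}
is a POVM on $\cH_\lambda$. We write $\E_\tau$ for the expectation over its outcome $U$ in a state $\tau$.

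By Pieri's rule, $\cH_\lambda\otimes\mathbb C^d$ is the multiplicity-free sum of the spaces $\cH_{\lambda+e_i}$. Here $e_i$ is the $i$-th unit vector, and $i$ runs over the indices for which $\lambda+e_i$ is nonincreasing. Let $\Pi_i$ be the corresponding projections, and put $h_{ij}=\lambda_i-\lambda_j+j-i$.

\begin{lem}\label{lem2}
For $1\le m\le d$,
\begin{align}
\int M_\lambda(dU)\otimes UP_mU^*=\sum_ia_{i,m}\Pi_i,\qquad
a_{i,m}=\begin{cases}\displaystyle\prod_{j=m+1}^d\frac{h_{ij}}{h_{ij}+1}&(i\le m),\\[2ex]0&(i>m).\end{cases}\label{CG}
\end{align}
\end{lem}

\begin{lem}\label{lem3}
Every state $\tau$ on $\cH_\lambda$ satisfies $\E_\tau[U(\lambda+\Delta)U^*]=\gamma(\tau)$.
\end{lem}

These two lemmas are essentially known. The first is an operator form of the first moment calculation in \cite{OW,PSW}. The second is a form of the debiasing identity of \cite{PSW}. We need them for arbitrary $\tau$, and give short proofs in Appendices \ref{appB1} and \ref{appB2}.

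Our key estimate limits how well the measurement can locate any of the subspaces $UP_mU^*$. It depends on $\lambda$ only through $\lambda_1-\lambda_d$.

\begin{thm}\label{thm1}
Let $L>0$ and $\lambda_1-\lambda_d\le L$. For every state $\tau$ on $\cH_\lambda$ and $1\le m\le d-1$,
\begin{align}
\frac{m}{L+d}\,I\le\E_\tau[UP_mU^*]\le\frac{L+m}{L+d}\,I.\label{sandwich}
\end{align}
Consequently,
\begin{align}
\Bigl\|\E_\tau[UP_mU^*]-\frac mdI\Bigr\|^2\le\Bigl(\frac{L}{L+d}\Bigr)^2\frac{m(d-m)}{d},\label{shrink1}
\end{align}
and every Hermitian matrix $\gamma$ satisfies
\begin{align}
\Tr\gamma\,\E_\tau[U\Delta U^*]\le\frac{L}{L+d}\,S(\gamma).\label{shrink2}
\end{align}
\end{thm}
For a proof, see Appendix \ref{appB3}.

\section{Estimation in quantum $d$-level system and systems of identical particles}\label{sec4}

Throughout this section we put
\begin{align*}
N=n+b,\qquad\kappa_n=\frac{n+b/2}{(n+b)^2}.
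\end{align*}
Every highest weight in $\cH^{\otimes n}$ has entries in $[0,n\ell]$. Thus Theorem \ref{thm1} applies with $L=n\ell$, for which $L/(L+d)=n/N$.

\subsection{Lower bound}

For the $d$-level system, the following bound is the pure-state bound of \cite{MP,H98,BM}, expressed in our error criterion.

\begin{thm}\label{thm2}
Every estimator $M$ on $\cH^{\otimes n}$ satisfies
\begin{align*}
\int\cR(M,\rho_U)\,dU\ge2S_*\kappa_n .
\end{align*}
\end{thm}

\begin{proof}
The vector $v_\omega^{\otimes n}$ generates a copy of $\cH_{n\omega}$, whose projection we call $\Pi$. On this space, $d_{n\omega}\,\rho_U^{\otimes n}dU=M_{n\omega}(dU)$. For a Hermitian matrix $A$, define
\begin{align*}
W(A)=\int\|A-\ell UP_kU^*\|^2\rho_U^{\otimes n}\,dU .
\end{align*}
This operator is supported on $\cH_{n\omega}$. Let $\tau$ be a state on that space. A mean square deviation is at least the variance, so (\ref{shrink1}) gives
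\begin{align*}
d_{n\omega}\Tr\tau W(A)=\E_\tau\|A-\ell UP_kU^*\|^2
&\ge\ell^2\Bigl(\frac{k(d-k)}d-\Bigl\|\E_\tau[UP_kU^*]-\frac kdI\Bigr\|^2\Bigr)\\
&\ge\frac{\ell^2k(d-k)}{d}\Bigl(1-\frac{n^2}{N^2}\Bigr)=2S_*\kappa_n .
\end{align*}
Hence $W(A)\ge2S_*\kappa_n\Pi/d_{n\omega}$ for every $A$. By Tonelli's theorem,
\begin{align*}
\int\cR(M,\rho_U)\,dU=\int\Tr W(A)M(dA)\ge2S_*\kappa_n .
\end{align*}
This completes the proof.
\end{proof}

\subsection{Covariant estimator}

Decompose $\cH^{\otimes n}=\bigoplus_\lambda\cH_\lambda\otimes\mathcal K_\lambda$, where the $\mathcal K_\lambda$ are multiplicity spaces. We measure $\lambda$, discard $\mathcal K_\lambda$, and perform $M_\lambda$. From the data $(\lambda,U)$ we form the estimate
\begin{align}
\hat\gamma=\frac{U\lambda U^*+kI}{n+b}.\label{estimator}
\end{align}
We call this estimator $M^n$. Its values satisfy $0\le\hat\gamma\le\ell I$ and $\Tr\hat\gamma=k\ell$. For the $d$-level system it is (\ref{intro3}), and its values are density matrices.

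\begin{thm}\label{thm3}
For every $n\ge1$ and every state $\rho$ on $\cH$,
\begin{align}
\cR(M^n,\rho)\le\frac{n\,C(\rho)+b^2\|\gamma_0\|^2}{(n+b)^2}.\label{main}
\end{align}
\end{thm}

\begin{proof}
Put $\xi=U\lambda U^*$ and $\zeta=U\Delta U^*$. Let $\E$ be the expectation over $(\lambda,U)$, and let $\tau_\lambda$ be the conditional state on $\cH_\lambda$. The operators $J(X)$ on $\cH^{\otimes n}$ act only on the factors $\cH_\lambda$, so
\begin{align}
\E\,\gamma(\tau_\lambda)=\gamma(\rho^{\otimes n})=n\gamma .\label{mean0}
\end{align}
Lemma \ref{lem3} then gives
\begin{align}
\E\,\xi=n\gamma-\E\,\zeta.\label{mean}
\end{align}

Next, we evaluate the operator $\sum_{i,j}J(e_{ij})J(e_{ji})$ in the state $\rho^{\otimes n}$. Each of the $n$ terms acting on one copy contributes $k\ell^2+S_*$. Each of the $n(n-1)$ terms acting on two different copies contributes $\Tr\gamma^2$. Comparing with (\ref{casimir}), we obtain
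\begin{align}
\E\|\lambda\|^2+\E\Tr\Delta\lambda=n\bigl(S_*+\epsilon(\rho)\bigr)+n^2\Tr\gamma^2 .\label{second}
\end{align}

Write $Y=\Tr\gamma\,\E\zeta$. Since $\zeta$ is traceless, we also have $Y=\Tr\gamma_0\,\E\zeta$. From (\ref{mean}),
\begin{align*}
\E\|\xi-n\gamma\|^2=\E\|\lambda\|^2-n^2\Tr\gamma^2+2nY,\qquad
\Tr\gamma_0\,\E(\xi-n\gamma)=-Y .
\end{align*}
Now $N(\hat\gamma-\gamma)=(\xi-n\gamma)-b\gamma_0$. Together with (\ref{second}), this yields the identity
\begin{align}
N^2\,\cR(M^n,\rho)=n\bigl(S_*+\epsilon(\rho)\bigr)+b^2\|\gamma_0\|^2-\E\Tr\Delta\lambda+2NY .\label{identity}
\end{align}

It remains to bound the last two terms. Choose $V\in\U(d)$ such that $V^*\gamma V$ is diagonal and nonincreasing. By (\ref{top}) and (\ref{mean0}),
\begin{align*}
\E\Tr\Delta\lambda\ge\E\Tr\tau_\lambda J(V\Delta V^*)=nS(\gamma).
\end{align*}
Applying (\ref{shrink2}) to each $\tau_\lambda$ and averaging, we get $NY\le nS(\gamma)$. The last two terms of (\ref{identity}) therefore add up to at most $nS(\gamma)$, and (\ref{main}) follows from (\ref{holevo}).
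\end{proof}

\begin{rem}
For $n$ samples from a classical distribution $p$ on $d$ letters, the MSE of the add-one rule is exactly
\begin{align*}
\frac{n(1-\|p\|^2)+d^2\|p-u\|^2}{(n+d)^2},
\end{align*}
where $u$ is the uniform distribution. For the $d$-level system, (\ref{main}) is this expression with the Cram\'er--Rao bound $1-\|p\|^2$ replaced by the Holevo bound.
\end{rem}

\begin{rem}
The copies need not be identical. Suppose that the input is $\rho_1\otimes\cdots\otimes\rho_n$, and that we estimate $\gamma(\rho)$ for $\rho=\frac1n\sum_t\rho_t$. Since $\sum_t\Tr\gamma(\rho_t)^2\ge n\Tr\gamma(\rho)^2$, the relation (\ref{second}) holds with $\le$. The rest of the proof is unchanged, so the MSE is still at most the right hand side of (\ref{main}).
\end{rem}

\subsection{Optimal values}

\begin{thm}\label{thm4}
Let $M$ run over all estimators on $\cH^{\otimes n}$, and $\rho$ over all states on $\cH$. For every $n\ge1$,
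\begin{align}
\min_M\sup_\rho\frac{\cR(M,\rho)}{C(\rho)}=\frac{n+b/2}{(n+b)^2}.\label{ratio}
\end{align}
If $n\ell(\ell-1)\le d^2$, which always holds for $\ell=1$, then
\begin{align}
\min_M\sup_\rho\cR(M,\rho)=\frac{\ell k(d-k)(2n+b)}{(n+b)^2}.\label{minimax}
\end{align}
In both cases the minimum is attained by $M^n$. The values do not change if $\rho$ is restricted to a set containing all coherent states, or to the strictly positive states.
\end{thm}

\begin{proof}
Since $C(\rho_U)=2S_*$, Theorem \ref{thm2} gives both lower bounds, using coherent states only. By Fatou's lemma, $\cR(M,\cdot)$ is lower semicontinuous, and $C$ is continuous and positive. Hence the suprema over the strictly positive states equal those over all states.

By Lemma \ref{lem1}, $b^2\|\gamma_0\|^2\le\frac b2C(\rho)$. Thus (\ref{main}) implies $\cR(M^n,\rho)\le\kappa_nC(\rho)$, which proves (\ref{ratio}). The same lemma gives $C(\rho)\le2S_*+(1-1/\ell)\epsilon(\rho)$ and $b^2\|\gamma_0\|^2=bS_*-b^2\epsilon(\rho)$. Substituting these into (\ref{main}), we obtain
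\begin{align}
\cR(M^n,\rho)\le2S_*\kappa_n-\frac{d^2-n\ell(\ell-1)}{(n\ell+d)^2}\,\epsilon(\rho),\label{slack}
\end{align}
which proves (\ref{minimax}).
\end{proof}

The case $k=\ell=1$ gives (\ref{intro1}) and (\ref{intro2}). For $k$ fermions in $d$ modes, the minimax MSE is $k(d-k)(2n+d)/(n+d)^2$, whether or not the state is known to be a Slater determinant.

\begin{cor}
For the $d$-level system with the squared Hilbert--Schmidt error, the following statements hold.
\begin{enumerate}
\item The minimax MSE over the states of rank at most $q$ is the same for all $1\le q\le d$.
\item Every prior whose Bayes risk equals the minimax MSE is supported on the pure states.
\item Let $0<\varepsilon<1-1/d$ and $t=\sqrt{1-d\varepsilon/(d-1)}$. An estimator with MSE at most $\varepsilon$ at every state exists if and only if $n\ge dt/(1-t)$.
\end{enumerate}
\end{cor}

\begin{proof}
The first statement is contained in Theorem \ref{thm4}. By (\ref{slack}), the MSE of $M^n$ lies below the minimax value by at least $d^2(1-\Tr\rho^2)/(n+d)^2$, which gives the second. For the third, write (\ref{intro1}) as $(1-1/d)\bigl(1-n^2/(n+d)^2\bigr)$.
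\end{proof}

\subsection{Quantum two-level system}

Let $d=2$ and $k=\ell=1$, and let $\theta$ be the Bloch vector, with $r=|\theta|$. Then $|\hat\theta-\theta|^2=2\|\hat\rho-\rho\|^2$ and $2C(\rho)=3+2r-r^2$. The measurement in $M^n$ is the covariant measurement of \cite{HM}, with $\lambda=(n/2+j,n/2-j)$, and $\hat\theta$ has length $2j/(n+2)$. Theorem \ref{thm4} gives
\begin{align}
\E|\hat\theta-\theta|^2\le\frac{n+1}{(n+2)^2}\,(3+2r-r^2)\le\frac{4(n+1)}{(n+2)^2}\label{qubit}
\end{align}
for all $n\ge1$ and $0\le r\le1$, with equality throughout at $r=1$.

Conversely, every estimator has MSE at least $4(n+1)/(n+2)^2$ at some pure state. The estimator of \cite{HM} has MSE $4/(n+2)$ at pure states. So its measurement is exactly optimal for the worst case at every $n$, while its data processing is not.

\section{Estimation of the fermionic covariance matrix}\label{sec5}

We now drop the conservation of particle number. Let $d\ge3$, and let $c_1,\ldots,c_{2d}$ be the Majorana operators of $d$ modes, with $c_ac_{a'}+c_{a'}c_a=2\delta_{aa'}$. In this section, $\cH$ is the parity sector on which $\prod_j(ic_{2j-1}c_{2j})=1$. The covariance matrix of a state $\rho$ is the real antisymmetric matrix
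\begin{align*}
\Gamma_{aa'}(\rho)=\frac i2\Tr\rho\,[c_a,c_{a'}] .
\end{align*}

\begin{thm}\label{thm5}
For $d\ge3$ and $n\ge1$,
\begin{align*}
\min_M\sup_\rho\E\|\hat\Gamma-\Gamma(\rho)\|^2=\frac{8d(d-1)(n+d-1)}{(n+2d-2)^2},
\end{align*}
where $M$ runs over all estimators on $\cH^{\otimes n}$, and $\rho$ over all states on $\cH$. The value is the same if $\rho$ is restricted to the pure Gaussian states in $\cH$.
\end{thm}

We first fix the notation. Let $\mathfrak p$ be the space of real antisymmetric $2d\times2d$ matrices, with the inner product $\langle X,X'\rangle=\frac12\Tr X^TX'$ and its norm $|X|$. Projecting an estimate onto $\mathfrak p$ cannot increase its error, so we may assume $\hat\Gamma\in\mathfrak p$. The group $K=\mathrm{Spin}(2d)$ acts on $\mathfrak p$ by conjugation, written $g\cdot X$. It acts irreducibly on $\cH$, with the Hermitian generators
\begin{align*}
J(X)=\frac i4\sum_{a,a'}X_{aa'}c_ac_{a'} .
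\end{align*}
For a state $\tau$ in any representation of $K$, define $\mu(\tau)\in\mathfrak p$ by $\langle\mu(\tau),X\rangle=\Tr\tau J(X)$. On $\cH$ we have $\Gamma=2\mu$, so $\|\hat\Gamma-\Gamma\|^2=8|\hat\mu-\mu|^2$.

We embed $\mathbb R^d$ isometrically in $\mathfrak p$ by $x\mapsto\bigoplus_jx_j\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The positive roots are $e_i\pm e_j$ with $i<j$, and $x$ is \emph{dominant} if $x_1\ge\cdots\ge x_{d-1}\ge|x_d|$. Every element of $\mathfrak p$ is conjugate to a dominant vector. For dominant $y$, we have $J(y)\le\langle y,\lambda\rangle I$ on the irreducible space $\cH_\lambda$.

The highest weight of $\cH$ is $\omega=(\frac12,\ldots,\frac12)$, and its coherent states are the pure Gaussian states in $\cH$. The constants of the previous sections become
\begin{align*}
\Delta=(2d-2,2d-4,\ldots,0),\qquad b=2d-2,\qquad
S_*=\langle\Delta,\omega\rangle=b|\omega|^2=\frac{d(d-1)}2 ,
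\end{align*}
where $\Delta$ is the sum of the positive roots. For an orthonormal basis $\{T_a\}$ of $\mathfrak p$, the operator $\sum_aJ(T_a)^2$ equals $|\lambda|^2+\langle\Delta,\lambda\rangle$ on $\cH_\lambda$. The measurement $M_\lambda(dg)$ and the expectation $\E_\tau$ are defined as in Section \ref{sec3}, and again $N=n+b$.

\begin{lem}\label{lem4}
Let $\lambda$ be a highest weight of $K$ with $\langle\lambda,\beta\rangle\le n$ for all positive roots $\beta$, and let $\tau$ be a state on $\cH_\lambda$. Then
\begin{align}
\E_\tau[g\cdot(\lambda+\Delta)]&=\mu(\tau),\label{D1}\\
\langle x,\E_\tau[g\cdot\Delta]\rangle&\le\frac nN\langle x,\Delta\rangle\quad\text{for every dominant }x.\label{D2}
\end{align}
If $\lambda=n\omega$, then also
\begin{align}
\bigl|\E_\tau[g\cdot\omega]\bigr|\le\frac nN|\omega| .\label{D3}
\end{align}
\end{lem}
For a proof, see Appendix \ref{appC}.

\begin{proof}[Proof of Theorem \ref{thm5}]
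We have to show that the minimax value of $\E|\hat\mu-\mu|^2$ is $(2n+b)S_*/N^2$.

For $A\in\mathfrak p$ and a state $\tau$ on $\cH_{n\omega}$, the inequality (\ref{D3}) gives
\begin{align*}
\E_\tau|A-g\cdot\omega|^2\ge|\omega|^2\Bigl(1-\frac{n^2}{N^2}\Bigr)=\frac{(2n+b)S_*}{N^2}.
\end{align*}
As in the proof of Theorem \ref{thm2}, this bounds from below the MSE of every estimator, averaged over the coherent states.

For the upper bound, we measure $\lambda$, perform $M_\lambda$, and report $\hat\mu=g\cdot\lambda/N$. The weights of $\cH^{\otimes n}$ have entries in $[-n/2,n/2]$, so Lemma \ref{lem4} applies. By covariance, we may assume that $x=\mu(\rho)$ is dominant. Put $S=\langle\Delta,x\rangle$ and $\epsilon=|\omega|^2-|x|^2$.

Every dominant $y$ satisfies $\langle y,x\rangle\le\langle y,\omega\rangle$. The choice $y=x$ gives $|x|\le|\omega|$. The choice $y=\Delta-2\omega=(2d-3,\ldots,1,-1)$ gives
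\begin{align}
S_*-S\ge2\langle\omega,\omega-x\rangle=\epsilon+|\omega-x|^2\ge\epsilon .\label{D4}
\end{align}
Evaluating $\sum_aJ(T_a)^2$ in the state $\rho^{\otimes n}$, we get
\begin{align*}
\E|\lambda|^2+\E\langle\Delta,\lambda\rangle=n(S_*+\epsilon)+n^2|x|^2 .
\end{align*}
By (\ref{D1}), $\E[g\cdot\lambda]=nx-\E[g\cdot\Delta]$. Therefore
\begin{align*}
N^2\,\E|\hat\mu-x|^2=n(S_*+\epsilon)+b^2|x|^2-\E\langle\Delta,\lambda\rangle+2N\langle x,\E[g\cdot\Delta]\rangle .
\end{align*}
Here $\E\langle\Delta,\lambda\rangle\ge\Tr\rho^{\otimes n}J(\Delta)=nS$, and the last term is at most $2nS$ by (\ref{D2}). The right hand side is thus at most $n(S_*+\epsilon+S)+b^2|\omega|^2$. By (\ref{D4}), this is at most $(2n+b)S_*$.
\end{proof}

\section{Discussion}

We have found the exact minimax MSE of $d$-level state estimation, and the exact factor by which the Holevo bound can be improved uniformly over all states. One estimator attains both, and in both problems the pure states are the hardest.

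The classical problem behaves in the opposite way. For a distribution on $d$ letters, the minimax MSE is $(1-1/d)/(\sqrt n+1)^2$. The optimal rule adds $\sqrt n/d$ to each count, and the least favorable prior concentrates near the uniform distribution as $n$ grows \cite{Trybula}. The difference comes from the term $S(\gamma)$ in (\ref{holevo}), which is the cost of non-commutativity. It grows toward the pure states just fast enough to compensate for the decrease of the variance.

Indeed, mixing two coherent states gives the spectrum $\omega-t(e_k-e_{k+1})$ with $0\le t\le\ell/2$, and there
\begin{align*}
C(\rho)=2S_*+2t(\ell-1-t).
\end{align*}
For $\ell=1$ the linear term vanishes. For $\ell\ge2$ it is positive, so the coherent states do not maximize the Holevo bound. We have not determined the minimax MSE when $n\ell(\ell-1)>d^2$, although (\ref{ratio}) remains valid there. Our proofs also rely on the quadratic form of the error, and they do not give the minimax values for the trace distance or the Bures distance.

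\appendix

\section{Proof of Lemma \ref{lem1}}\label{appA}

We have $\|\gamma_0\|^2=\Tr\gamma^2-k^2\ell^2/d=\ell^2k(d-k)/d-\epsilon(\rho)$, which is the equality in (\ref{Sbounds}). Since $0\le x_i-x_j\le\ell$ for $i<j$,
\begin{align*}
S(\gamma)\ge\frac1\ell\sum_{i<j}(x_i-x_j)^2=\frac d\ell\|\gamma_0\|^2 .
\end{align*}

Put $t=\sum_{i>k}x_i=\sum_{i\le k}(\ell-x_i)$. Every partial sum $x_1+\cdots+x_m$ is at most the corresponding partial sum of $\omega$, and for $m=k$ the difference is $t$. Hence (\ref{Delta}) gives $S(\gamma)\le S_*-2t$. On the other hand,
\begin{align*}
\epsilon(\rho)=\sum_ix_i(\ell-x_i)\le\ell\sum_{i\le k}(\ell-x_i)+\ell\sum_{i>k}x_i=2\ell t .
\end{align*}
This proves (\ref{Sbounds}). Finally, both $S_*$ and $S(\gamma)$ are at least $b\|\gamma_0\|^2$, so $C(\rho)\ge2b\|\gamma_0\|^2$. \qed

\section{Proofs for Section \ref{sec3}}

\subsection{Proof of Lemma \ref{lem2}}\label{appB1}

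The left hand side of (\ref{CG}) commutes with the action of $\U(d)$. It is therefore of the form $\sum_ia_{i,m}\Pi_i$, with
\begin{align*}
a_{i,m}=\frac{d_\lambda}{d_{\lambda+e_i}}\Tr\Pi_i\bigl(|v_\lambda\rangle\langle v_\lambda|\otimes P_m\bigr).
\end{align*}
Let $\U(m)$ act on the first $m$ coordinates. Under this group, $v_\lambda$ generates an irreducible space $\cH'$ with highest weight $\lambda'=(\lambda_1,\ldots,\lambda_m)$ and dimension $d_{\lambda'}$. Averaging over $\U(m)$, we may replace $|v_\lambda\rangle\langle v_\lambda|\otimes P_m$ in the trace by the projection onto $\cH'\otimes\mathbb C^m$, divided by $d_{\lambda'}$.

The span of the matrices $e_{pq}$ with $p<q$ and $q>m$ is normalized by $\U(m)$, and it annihilates $v_\lambda$ and $\mathbb C^m$. Hence it annihilates $\cH'\otimes\mathbb C^m$. Moreover, $J(e_{qq})=\lambda_q$ on that space for $q>m$. So a $\U(m)$-highest vector of weight $\lambda'+e_i$ in $\cH'\otimes\mathbb C^m$ is a $\U(d)$-highest vector of weight $\lambda+e_i$. The $\U(m)$-component that it generates thus lies in the range of $\Pi_i$.

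Pieri's rule for $\U(m)$ now gives $a_{i,m}=0$ for $i>m$, and
\begin{align*}
a_{i,m}=\frac{d_\lambda}{d_{\lambda+e_i}}\cdot\frac{d_{\lambda'+e_i}}{d_{\lambda'}}\qquad(i\le m).
\end{align*}
By Weyl's dimension formula, $d_{\lambda+e_i}/d_\lambda=\prod_{j\ne i}(h_{ij}+1)/h_{ij}$. The same formula holds for $\lambda'$ with $j\le m$. This proves (\ref{CG}). \qed

\subsection{Proof of Lemma \ref{lem3}}\label{appB2}

Fix $i$, and write $a_m=a_{i,m}$, with $a_{i-1}=0$. We claim that
\begin{align}
\sum_{j=i}^m(a_j-a_{j-1})(\lambda_j-2j)=a_m(\lambda_i-i-m)\qquad(i\le m\le d).\label{telescope}
\end{align}
The case $m=i$ is clear. For $m>i$ we have $h_{im}(a_m-a_{m-1})=a_{m-1}$ and $\lambda_m-2m=\lambda_i-i-m-h_{im}$. The $m$-th term of the sum therefore equals
\begin{align*}
a_m(\lambda_i-i-m)-a_{m-1}(\lambda_i-i-m+1),
\end{align*}
and the claim follows by induction.

Since $a_d=1$ and $\Delta_j=d+1-2j$, Lemma \ref{lem2} and (\ref{telescope}) give
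\begin{align*}
\int M_\lambda(dU)\otimes U(\lambda+\Delta)U^*=\sum_i(\lambda_i-i+1)\Pi_i=\sum_{p,q}J(e_{pq})\otimes e_{qp}.
\end{align*}
The last equality follows by applying (\ref{casimir}) to $\cH_{\lambda+e_i}$, $\cH_\lambda$ and $\mathbb C^d$. Multiplying by $\tau\otimes I$ and tracing out $\cH_\lambda$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm1}}\label{appB3}

For $i\le m<j$ we have $0<h_{ij}\le L+j-1$. Since $h/(h+1)$ is increasing in $h>0$,
\begin{align*}
a_{i,m}\le\prod_{j=m+1}^d\frac{L+j-1}{L+j}=\frac{L+m}{L+d}.
\end{align*}
So the operator (\ref{CG}) is at most $(L+m)/(L+d)$ times the identity. Taking its expectation in $\tau$ on the first factor gives the upper bound in (\ref{sandwich}).

For the lower bound, consider the complex conjugate representation $\bar\pi_\lambda$. Its highest weight is $(-\lambda_d,\ldots,-\lambda_1)$, which satisfies the same hypothesis. Its highest weight vector is $\bar\pi_\lambda(F)\bar v_\lambda$, where $F$ is the permutation matrix that reverses the coordinates. If $U$ is the outcome of $M_\lambda$ in the state $\tau$, then $UF$ is distributed as the outcome of the covariant measurement for $\bar\pi_\lambda$ in the state $\bar\tau$. Since $FP_{d-m}F^*=I-P_m$, the upper bound gives
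\begin{align*}
I-\E_\tau[UP_mU^*]\le\frac{L+d-m}{L+d}\,I .
\end{align*}
This is the lower bound in (\ref{sandwich}).

By (\ref{sandwich}), the matrix $Q_m=\bigl((L+d)\E_\tau[UP_mU^*]-mI\bigr)/L$ satisfies $0\le Q_m\le I$ and $\Tr Q_m=m$. Moreover,
\begin{align*}
\E_\tau[UP_mU^*]-\frac mdI=\frac L{L+d}\Bigl(Q_m-\frac mdI\Bigr).
\end{align*}
Now (\ref{shrink1}) follows from $\Tr Q_m^2\le m$. If $\gamma$ has eigenvalues $x_1\ge\cdots\ge x_d$, Ky Fan's inequality gives $\Tr\gamma Q_m\le x_1+\cdots+x_m$. Summing over $m$ according to (\ref{Delta}), we obtain (\ref{shrink2}). \qed

\section{Proof of Lemma \ref{lem4}}\label{appC}

We first compute the expectations in the highest weight state as a product over the positive roots. Then we show that this product is monotone under a suitable change of $\lambda$. Finally, we pass to arbitrary states.

\subsection{Product formula}

Put $\delta=\Delta/2$. All roots have squared length $2$, and
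\begin{align}
\sum_{\beta>0}\langle y,\beta\rangle\beta=b\,y\qquad(y\in\mathbb R^d).\label{coxeter}
\end{align}
Let $\lambda$ be dominant, not necessarily integral. For a positive root $\beta$ with reflection $s_\beta$, put $l_\beta=\langle\lambda+\delta,\beta\rangle\ge1$. Define a symmetric map on $\mathbb R^d$ by
\begin{align*}
B_\beta\,y=y-\frac{\langle y,\beta\rangle}{l_\beta+1}\,\beta=\frac{l_\beta\,y+s_\beta y}{l_\beta+1}.
\end{align*}
A reduced word $w=s_{\alpha_1}\cdots s_{\alpha_q}$ in simple reflections determines the positive roots $\beta_j=s_{\alpha_1}\cdots s_{\alpha_{j-1}}\alpha_j$. We put
\begin{align*}
B_w=B_{\beta_q}\cdots B_{\beta_1}.
\end{align*}
This does not depend on the reduced word, because it is invariant under braid moves. Indeed, the maps of orthogonal roots commute. For $\langle\beta,\beta'\rangle=-1$, the relation $l_{\beta+\beta'}=l_\beta+l_{\beta'}$ gives the Yang--Baxter identity $B_{\beta'}B_{\beta+\beta'}B_\beta=B_\beta B_{\beta+\beta'}B_{\beta'}$.

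Let $w_0$ be the longest element of the Weyl group, and write $B=B_{w_0}$. A reduced word of $w_0$ gives a list $\beta_1,\ldots,\beta_p$ of all positive roots, which we call \emph{admissible}. The reverse of an admissible list is admissible: it comes from the reversed word, with each $\alpha_j$ replaced by $-w_0\alpha_j$. In particular, $B$ is symmetric. Every reduced word extends to a reduced word of $w_0$. So an admissible list can be chosen to begin, or to end, with a given simple root, or with all positive roots orthogonal to a given dominant vector.

For a highest weight $\lambda$, write $\E_v$ for the expectation in the state $|v_\lambda\rangle\langle v_\lambda|$. We claim that
\begin{align}
\E_v[g\cdot y]=By\qquad(y\in\mathbb R^d).\label{product}
\end{align}
This is an instance of the Gindikin--Karpelevich factorization, which we now recall.

Let $G$ be the complexification of $K$, with the upper and lower unipotent subgroups $\mathsf N$ and $\bar{\mathsf N}$, and let $\mathsf T$ be the maximal torus of $K$. Write the Iwasawa decomposition as $g\in\mathsf k(g)\,e^{H(g)}\mathsf N$, where $H(g)\in\mathbb R^d$ is normalized by $\|\pi_\lambda(g)v_\lambda\|=e^{\langle\lambda,H(g)\rangle}$. We say that a smooth function $f$ on $G$ has parameter $\nu$ if it is right $\mathsf T$-invariant and
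\begin{align*}
f(g)=e^{-2\langle\nu+\delta,H(g)\rangle}f(\mathsf k(g)).
\end{align*}
We use two standard results; see \cite{Schiffmann} and \cite[Chaps.~V and VII]{Knapp}.
\begin{enumerate}
\item For a continuous right $\mathsf T$-invariant function $\varphi$ on $K$, the integral $\int_K\varphi(g)\,dg$ is a fixed positive multiple of $\int_{\bar{\mathsf N}}\varphi(\mathsf k(\bar n))\,e^{-4\langle\delta,H(\bar n)\rangle}d\bar n$.
\item Put $(A_wf)(g)=\int_{\bar{\mathsf N}\cap w^{-1}\mathsf Nw}f(gw\bar n)\,d\bar n$, with $w$ represented in $K$. Suppose that $f$ has parameter $\nu$, and that $\langle\nu,\beta\rangle>0$ for all $\beta>0$ with $w\beta<0$. Then the integral converges, and $A_wf$ has parameter $w\nu$. Moreover, $A_{w'w''}=A_{w'}A_{w''}$ when the lengths add, for suitably normalized Haar measures.
\end{enumerate}

Consider $f_{\nu,y}(g)=e^{-2\langle\nu+\delta,H(g)\rangle}\,\mathsf k(g)\cdot y$. We have $|\langle v_\lambda|\pi_\lambda(\mathsf k(\bar n))v_\lambda\rangle|=e^{-\langle\lambda,H(\bar n)\rangle}$. By the first result, $\E_v[g\cdot y]$ therefore equals $w_0^{-1}(A_{w_0}f_{\lambda+\delta,y})(1)$, divided by the scalar integral obtained by omitting the factor $\mathsf k(g)\cdot y$.

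Let $\alpha$ be simple, with $l=\langle\nu,\alpha\rangle>0$. The function $A_{s_\alpha}f_{\nu,y}$ is left $K$-equivariant and has parameter $s_\alpha\nu$. Hence it equals $f_{s_\alpha\nu,y'}$, where $y'$ is its value at $1$. Computing in the subgroup $\mathrm{SL}(2,\mathbb C)$ of $\alpha$, and averaging over the phase of the integration variable, we find
\begin{align*}
y'=s_\alpha\int_{\mathbb C}\Bigl(y-\frac{|z|^2}{1+|z|^2}\langle y,\alpha\rangle\alpha\Bigr)\frac{d^2z}{(1+|z|^2)^{l+1}}
=\frac\pi l\,s_\alpha\Bigl(y-\frac{\langle y,\alpha\rangle}{l+1}\alpha\Bigr).
\end{align*}
Apply this successively for $\alpha_1,\ldots,\alpha_p$, starting from $\nu=\lambda+\delta$, and put $w_{[j]}=s_{\alpha_1}\cdots s_{\alpha_j}$. At step $j$ we have $l=l_{\beta_j}$, and the vector becomes $w_{[j]}^{-1}B_{w_{[j]}}y$, apart from the factors $\pi/l$. These factors cancel against the scalar integral. This proves (\ref{product}).

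Next, $\langle\lambda+\delta+w_{[j-1]}\delta,\beta_j\rangle=l_{\beta_j}+1$ and $w_{[j]}\delta=w_{[j-1]}\delta-\beta_j$. By induction, $B_{w_{[j]}}(\lambda+2\delta)=\lambda+\delta+w_{[j]}\delta$. Since $w_0\delta=-\delta$, we obtain
\begin{align}
B(\lambda+\Delta)=\lambda .\label{Bunbiased}
\end{align}

\subsection{Positivity}

We show that, for dominant $y$ and a simple root $\alpha$,
\begin{align}
\langle B_wy,w\alpha\rangle\ge0\quad\text{whenever }w\alpha>0.\label{sign}
\end{align}
The proof is by induction on the length of $w$, and follows the usual reduction to rank two \cite[Sec.~5.4]{Humphreys}. The case $w=1$ is clear.

Otherwise, choose a simple root $\alpha'$ with $w\alpha'<0$. Write $w=w'u$ with additive lengths, where $u$ lies in the group generated by $s_\alpha$ and $s_{\alpha'}$, and where $\beta=w'\alpha$ and $\beta'=w'\alpha'$ are positive. Then $u\alpha>0$ and $u\alpha'<0$. Hence either $u=s_{\alpha'}$, or $\langle\alpha,\alpha'\rangle=-1$ and $u=s_\alpha s_{\alpha'}$.

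By the induction hypothesis, $t=\langle B_{w'}y,\beta\rangle$ and $t'=\langle B_{w'}y,\beta'\rangle$ are nonnegative. Write $l=l_\beta$ and $l'=l_{\beta'}$. There are three cases.
\begin{itemize}
\item If $\langle\alpha,\alpha'\rangle=0$, then $B_w=B_{\beta'}B_{w'}$ and $w\alpha=\beta$. The left hand side of (\ref{sign}) is $t$.
\item If $\langle\alpha,\alpha'\rangle=-1$ and $u=s_{\alpha'}$, then $B_w=B_{\beta'}B_{w'}$ and $w\alpha=\beta+\beta'$. The left hand side is $t+l't'/(l'+1)$.
\item If $u=s_\alpha s_{\alpha'}$, then $B_w=B_{\beta+\beta'}B_\beta B_{w'}$ and $w\alpha=\beta'$. The left hand side is
\begin{align*}
\frac{l'+1}{(l+1)(l+l'+1)}\,t+\frac{l+l'}{l+l'+1}\,t'.
\end{align*}
\end{itemize}
This proves (\ref{sign}). In particular, every admissible list satisfies
\begin{align}
\langle B_{\beta_{j-1}}\cdots B_{\beta_1}y,\beta_j\rangle\ge0\qquad(1\le j\le p).\label{sign2}
\end{align}

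Choose a list that ends with a given simple root $\alpha$. For every $y'$,
\begin{align*}
\langle B_\alpha y',\alpha\rangle=\frac{\langle\lambda,\alpha\rangle}{\langle\lambda,\alpha\rangle+2}\,\langle y',\alpha\rangle .
\end{align*}
Together with (\ref{sign2}), this shows that $By$ is dominant for dominant $y$. It also shows that $\langle By,\alpha\rangle=0$ for all $y$ when $\langle\lambda,\alpha\rangle=0$. In that case $B\alpha=0$, since $B$ is symmetric.

\subsection{Monotonicity}

Assume now that $\langle\lambda,\beta\rangle\le n$ for all positive roots. Let $z$ be one of the three dominant vectors $e_1$ and $\omega_\pm=(\frac12,\ldots,\frac12,\pm\frac12)$. Then $\langle z,\beta\rangle\in\{0,1\}$ for every positive root $\beta$. We claim that
\begin{align}
\langle By,z\rangle\le\frac nN\langle y,z\rangle\quad\text{for every dominant }y.\label{minuscule}
\end{align}

Choose an admissible list that ends with the roots orthogonal to $z$. Replace $\lambda$ by the dominant vector $\lambda_t=(1-t)\lambda+tnz$, for $0\le t\le1$. Then
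\begin{align*}
\frac{d}{dt}\langle By,z\rangle=\sum_{j=1}^p\frac{\langle nz-\lambda,\beta_j\rangle}{(l_{\beta_j}+1)^2}\,
\langle B_{\beta_{j-1}}\cdots B_{\beta_1}y,\beta_j\rangle\,
\langle B_{\beta_{j+1}}\cdots B_{\beta_p}z,\beta_j\rangle ,
\end{align*}
where $l_\beta$ and $B_\beta$ are taken at $\lambda_t$. If $\langle z,\beta_j\rangle=0$, the last factor equals $\langle z,\beta_j\rangle$ and vanishes. Otherwise, $\langle nz-\lambda,\beta_j\rangle=n-\langle\lambda,\beta_j\rangle\ge0$. The other two factors are nonnegative by (\ref{sign2}), applied to the list and to its reverse. Thus $\langle By,z\rangle$ is largest at $t=1$.

At $t=1$ the weight is $nz$. By (\ref{coxeter}), $\Delta-bz$ is the sum of the positive roots orthogonal to $z$. These are combinations of the simple roots orthogonal to $z$, which $B$ annihilates. Hence (\ref{Bunbiased}) gives
\begin{align}
Bz=\frac nN\,z\quad\text{for the weight }nz.\label{endpoint}
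\end{align}
Since $B$ is symmetric, (\ref{minuscule}) follows.

Let $\eta_m=e_1+\cdots+e_m$ for $1\le m\le d-1$, and put $u=(N/n)B\eta_m$. This vector is dominant, and (\ref{minuscule}) gives
\begin{align*}
u_1\le1,\qquad u_1+\cdots+u_{d-1}\pm u_d\le m .
\end{align*}
Since $0\le u_i\le u_1$ for $i<d$, we get $\langle u,\eta_j\rangle\le\min(j,m)=\langle\eta_m,\eta_j\rangle$ for $j\le d-2$. We also have $\langle u,\omega_\pm\rangle\le\langle\eta_m,\omega_\pm\rangle$. The vectors $\eta_1,\ldots,\eta_{d-2},\omega_+,\omega_-$ are the fundamental weights, and they generate the dominant cone. So $\langle u,x\rangle\le\langle\eta_m,x\rangle$ for every dominant $x$. Summing over $m$ with $\Delta=2\sum_{m=1}^{d-1}\eta_m$, we obtain
\begin{align}
\langle B\Delta,x\rangle\le\frac nN\langle\Delta,x\rangle\quad\text{for every dominant }x.\label{BDelta}
\end{align}

\subsection{Arbitrary states}

The projections $\pi_\lambda(g)|v_\lambda\rangle\langle v_\lambda|\pi_\lambda(g)^*$ span the space of all operators on $\cH_\lambda$ \cite{Simon}. Hence two $K$-equivariant linear functions of $\tau$ coincide if they agree at $\tau=|v_\lambda\rangle\langle v_\lambda|$. Thus (\ref{product}) and (\ref{Bunbiased}) imply (\ref{D1}).

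Let $y$ be dominant, and expand $By=\sum_jq_j\varpi_j$ in the fundamental weights. We have shown that $q_j\ge0$, and that $q_j=0$ unless $\lambda-\varpi_j$ is dominant. When $\lambda-\varpi_j$ is dominant, embed $\cH_\lambda$ in $\cH_{\varpi_j}\otimes\cH_{\lambda-\varpi_j}$ by sending $v_\lambda$ to the product of the highest weight vectors. Let $\tau_j$ be the marginal of $\tau$ on the first factor. Then
\begin{align}
\E_\tau[g\cdot y]=\sum_jq_j\,\mu(\tau_j),\label{marginals}
\end{align}
because both sides are equivariant and linear in $\tau$, and both equal $By$ at the highest weight state.

For dominant $x$ we have $\langle\mu(\tau_j),x\rangle\le\langle\varpi_j,x\rangle$. Hence (\ref{marginals}) gives $\langle\E_\tau[g\cdot y],x\rangle\le\langle By,x\rangle$. With $y=\Delta$, this and (\ref{BDelta}) prove (\ref{D2}).

Finally, let $\lambda=n\omega$ and $y=\omega=\omega_+$. By (\ref{endpoint}) and (\ref{marginals}), $\E_\tau[g\cdot\omega]=(n/N)\,\mu(\tau')$ for a state $\tau'$ on $\cH_\omega$. Conjugating $\mu(\tau')$ to a dominant vector $x$, we have $|x|^2\le\langle x,\omega\rangle$, and so $|\mu(\tau')|\le|\omega|$. This proves (\ref{D3}). \qed

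\end{document}
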